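# EXACT ORDERS OF CONVERGENCE AND A CRITICAL PENALTY PARAMETER FOR A QUADRATIC $C^0$ INTERIOR PENALTY METHOD ON POLYGONS WITH OBTUSE CORNERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic $C^0$ interior penalty method of Brenner, Sung and Zhang for a state constrained control problem on a convex polygon whose largest angle $\omega$ is obtuse. Let $\nu=\pi/\omega-1$, and assume for the lower bounds that the optimal state is singular at a corner of angle $\omega$. For every coercive penalty parameter other than $15\sqrt3/8$, the $L_2$ error of the control has exact order $\nu$ under uniform refinement. The discrete controls are then unbounded under both uniform and graded refinement, although the optimal control is continuous. Under uniform refinement the state converges in $H^1$ and $L_\infty$ with order $\min(1,2\nu)$. For $\omega\ge2\pi/3$ this order is exact, except for at most one penalty parameter. If there is a single obtuse corner and $\omega$ is close enough to $\pi$ (depending on the minimum angle of the mesh), the exceptional parameter exists and raises the order from $2\nu$ to at least $1$. For arbitrary obtuse angles, first order is obtained with a large penalty parameter and one rank-one correction per obtuse corner.

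**Key words.** Pointwise state constraints, Simply supported plate, $C^0$ interior penalty method, Lower bounds, Pollution effect, Penalty parameter

**AMS(MOS) subject classifications.** 65K15, 65N15, 65N30.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon. We are given $\beta,\gamma>0$, $y_d\in L_2(\Omega)$, and $\psi_1,\psi_2\in C^2(\Omega)\cap C(\bar\Omega)$ with $\psi_1<\psi_2$ in $\Omega$ and $\psi_1<0<\psi_2$ on $\partial\Omega$. The control problem is to minimize
$$\tfrac\gamma2\|y-y_d\|_{L_2(\Omega)}^2+\tfrac\beta2\|u\|_{L_2(\Omega)}^2$$
subject to $u=-\Delta y$ and $y\in K=\{v\in H^2(\Omega)\cap H^1_0(\Omega):\psi_1\le v\le\psi_2\}$. Its solution $(\bar y,\bar u)$ is determined by
$$\beta(\Delta\bar y,\Delta(y-\bar y))+\gamma(\bar y-y_d,y-\bar y)\ge0\qquad\forall y\in K.\tag{1.1}$$

Let $p_1,\dots,p_L$ ($L\ge1$) be the obtuse corners, with angles $\omega_\ell$ and polar coordinates $(r_\ell,\theta_\ell)$, and put
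$$\nu_\ell=\frac{\pi}{\omega_\ell}-1\in(0,1),\qquad \nu=\min_\ell\nu_\ell,\qquad \varphi_\ell=r_\ell^{1+\nu_\ell}\sin((1+\nu_\ell)\theta_\ell).$$
By [7, Sect. 1 and Appendix A], $\bar y$ belongs to $C^2(\Omega)$ and is $H^3$ away from these corners. Near $p_\ell$, the function $\bar y-\kappa_\ell\varphi_\ell$ is $H^3$ for some constant $\kappa_\ell$. Since $\varphi_\ell$ is harmonic, the control does not inherit the singularity: $\bar u\in H_0^1(\Omega)\cap C(\bar\Omega)$.

Brenner, Sung and Zhang [7] solved (1.1) by a quadratic $C^0$ interior penalty method. On quasi-uniform meshes they proved $O(h^\alpha)$ estimates, for any $\alpha<\nu$, for the control in $L_2$ and for the state in the energy, $H^1$ and $L_\infty$ norms. On a pentagon with $\nu=1/3$ they observed state errors of about $h^{2\alpha}$ in the maximum norm and about $h$ in $H^1$. They also reported singular behavior of the computed controls at the obtuse corners, which was stronger on graded meshes.

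Further post-processing procedures were studied in [8], and a simpler analysis was given in [6]. The survey [4] lists the improvement of the $H^1$ and $L_\infty$ estimates as an open problem. Estimates in weaker norms are available for the plate without constraints (cf. [16]). Classical $P_1$ methods approximate the control to first order, up to a logarithm [5, 11].

Our aim is to determine how far the estimates in [7] can be improved when there are obtuse corners. We consider uniform and graded refinements of a fixed mesh, and penalty parameters $\sigma$ for which the method is coercive.

* If $\kappa_\ell\neq0$ and $\sigma\ne15\sqrt3/8$, the discrete controls blow up at $p_\ell$, with or without grading. If also $\nu_\ell=\nu$, their $L_2$ error under uniform refinement has exact order $\nu$ (Theorem 5.3).
* Under uniform refinement the state error in $H^1$ and $L_\infty$ is $O(h+\max_\ell|E_\ell(\sigma)|h^{2\nu_\ell})$, with no assumption on the contact set. The numbers $E_\ell(\sigma)$ come from a problem on an infinite sector. The order $2\nu$ cannot be exceeded if $\kappa_\ell E_\ell(\sigma)\ne0$ at a corner with $\nu_\ell=\nu$ (Theorem 5.1).
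* Each $E_\ell$ has at most one zero. For a fixed minimum angle and $\omega_\ell$ close to $\pi$, it has a zero of size $1/(\pi-\omega_\ell)$ (Theorem 3.1). This gives examples where one value of $\sigma$ yields first order convergence of the state, while every other value yields only the arbitrarily small order $2\nu$ for singular solutions (Corollary 5.1).
* For arbitrary obtuse angles and large $\sigma$, one rank-one correction per corner gives first order for the state under uniform refinement (Theorem 5.2).

The use of the energy defect of a singular function to bound pollution from below follows Wahlbin [18]. Removing pollution by cancelling that defect is the idea of the energy-corrected methods for second order problems [13, 17], and Theorem 5.2 is an analogue of those methods. Here the defect can also change sign within the unmodified method. The blow-up of the control persists when the defect vanishes, so it requires a different argument.

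Section 2 fixes the discretization and Sect. 3 treats the sector problem. Preliminary estimates are derived in Sect. 4 and the orders of convergence in Sect. 5. Section 6 lists what remains open. Two lemmas needed for the control are proved in Appendices A and B.

We write $A\lesssim B$ if $A\le CB$ for all sufficiently small $h$, with $C$ independent of $h$, and $A\approx B$ if also $B\lesssim A$. Unless stated otherwise, $C$ may depend on the data, the mesh family and $\sigma$.

## 2. The Discrete Problem

### 2.1. Triangulations

Let $\mathcal T_0$ be a triangulation of $\Omega$ in which no triangle touches two obtuse corners. Let $F_\ell$ be the union of its triangles at $p_\ell$, and fix $\vartheta_\ell\in(0,\frac12]$.

We refine as in [3]. An edge ending at $p_\ell$ is divided so that the part at $p_\ell$ has relative length $\vartheta_\ell$. All other edges are bisected, and the new points split each triangle into four. After $j$ steps we obtain a shape regular mesh $\mathcal T_h$ with $h=2^{-j}$. Its triangles at $p_\ell$ have diameter comparable to $h_\ell=\vartheta_\ell^{\,j}$.

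The refinement is *uniform* if every $\vartheta_\ell$ equals $\frac12$. The grading parameter $\alpha_\ell$ of [7] corresponds to $\vartheta_\ell=2^{-1/\alpha_\ell}$.

### 2.2. The method

Let $V_h\subset H^1_0(\Omega)$ be the $\mathbb P_2$ Lagrange space and $\Pi$ the nodal interpolation operator. On an interior edge shared by $T_\pm$, with $n$ pointing into $T_+$, put $[\![\partial_nv]\!]=\partial_nv|_{T_+}-\partial_nv|_{T_-}$, and let $\{\cdot\}$ denote the average. With sums over the interior edges,
$$a_h(v,w)=\sum_T\int_TD^2v:D^2w+\sum_e\int_e\big(\{\partial_n^2v\}[\![\partial_nw]\!]+\{\partial_n^2w\}[\![\partial_nv]\!]\big)+\sigma J(v,w),\tag{2.1}$$
where $J(v,w)=\sum_e|e|^{-1}\int_e[\![\partial_nv]\!][\![\partial_nw]\!]$.

We call $\sigma$ *admissible* if $a_h(v,v)\gtrsim\sum_T|v|_{H^2(T)}^2+J(v,v)$ on $V_h$. This holds above a threshold determined by the minimum angle, and is assumed throughout.

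Let $K_h$ consist of the $v\in V_h$ that satisfy $\psi_1\le v\le\psi_2$ at the vertices. The discrete state $\bar y_h\in K_h$ and control $\bar u_h\in V_h$ of [7] are defined by
$$\beta a_h(\bar y_h,y-\bar y_h)+\gamma(\bar y_h-y_d,y-\bar y_h)\ge0\qquad\forall y\in K_h,\tag{2.2}$$
$$(\bar u_h,v)=(\nabla\bar y_h,\nabla v)\qquad\forall v\in V_h.\tag{2.3}$$
We also use the control $\tilde u_h\in V_h$ obtained from the adjoint equation:
$$(\nabla\tilde u_h,\nabla v)=a_h(\bar y_h,v)\qquad\forall v\in V_h.\tag{2.4}$$

### 2.3. A mesh-dependent norm

For continuous, piecewise $W^{3,1}$ functions, define
$$\|v\|_{*,T}^2=|v|^2_{H^2(T)}+|v|^2_{W^{3,1}(T)}+\sum_{e\subset\partial T}\|[\![\partial_nv]\!]\|^2_{L_\infty(e)}.$$
Summing over the triangles that meet a set $G$ gives $\|v\|_{*,G}^2$, and summing over all triangles gives $\|v\|_*^2$. Let $T^*$ be the union of $T$ and its neighbors.

We split $a_h=\sum_Ta_T$ by assigning to $T$ its volume term, its own part of each average, and half of each adjacent penalty term. The embedding $W^{3,1}(T)\subset H^2(T)\cap C^1(\bar T)$, the trace theorem in $W^{1,1}$ and scaling give
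$$|a_T(v,w)|\lesssim\|v\|_{*,T}\|w\|_{*,T},\qquad\|v-\Pi v\|_{*,T}\lesssim\sum_{T'\subset T^*}|v|_{W^{3,1}(T')}.\tag{2.5}$$
For $v\in V_h$ we have (cf. [7, (2.16), (3.8), (3.11)])
$$\|v\|_{H^1(\Omega)}+\|v\|_{L_\infty(\Omega)}\lesssim\|v\|_*\approx a_h(v,v)^{1/2}.\tag{2.6}$$
The Poincaré–Friedrichs inequality of [9] also gives $\|v\|_{H^1(F_\ell)}\lesssim\|v\|_{*,F_\ell}$ if $v$ merely vanishes on the two sides at $p_\ell$.

### 2.4. Singular functions

Write $D_k=\{x\in\Omega:r_\ell<kR\}$, suppressing $\ell$. We take $R$ so small that the sets $\bar D_4$ lie in $F_\ell$, are disjoint, and avoid the contact set $\{\bar y=\psi_1\}\cup\{\bar y=\psi_2\}$. Let $\chi_k\ge0$ be a smooth function of $r_\ell$ that equals $1$ on $D_k$ and vanishes outside $D_{k+1/2}$. Put $s_\ell=\chi_1\varphi_\ell$. Then $\Delta s_\ell$ is smooth on $\bar\Omega$ and vanishes on $\partial\Omega$.

Fix $q<2$ so close to $2$ that
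$$\tau:=2-2/q>\max(\nu_1,\dots,\nu_L,1-\nu)$$
and $\Delta:W_0^{1,q'}(\Omega)\to W^{-1,q'}(\Omega)$ is an isomorphism [15]. Let
$$Z=\{z\in H^2(\Omega)\cap H_0^1(\Omega):\Delta z\in W_0^{1,q}(\Omega)\}.$$
By [14, Sect. 5.1], every $z\in Z$ has a decomposition
$$z=\sum_\ell\kappa_\ell(z)s_\ell+z_R,\qquad\sum_\ell|\kappa_\ell(z)|+\|z_R\|_{W^{3,q}(\Omega)}\lesssim\|\Delta z\|_{W^{1,q}(\Omega)}.\tag{2.7}$$
In particular $\bar y\in Z$, $\kappa_\ell(\bar y)=\kappa_\ell$ and $\bar y_R\in H^3(\Omega)$.

The method is consistent:
$$a_h(z,v)=-(\nabla\Delta z,\nabla v)\qquad\forall z\in Z,\ v\in V_h+Z.\tag{2.8}$$
For $v\in V_h$ this follows by integration by parts, since $z\in W^{3,1}(\Omega)$ and $\partial_n^2z=0$ on $\partial\Omega$. For $v\in Z$ it follows from $(D^2z,D^2v)=(\Delta z,\Delta v)$.

Let $R_h:Z\to V_h$ be the Ritz projection for $a_h$. By (2.5) and Hölder's inequality,
$$\|s_\ell-\Pi s_\ell\|_*^2\lesssim\Big(\int_0^hr^{\nu_\ell-1}dr\Big)^2+h^2\int_h^\infty r^{2\nu_\ell-3}dr\lesssim h^{2\nu_\ell}.$$
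Likewise $\|z_R-\Pi z_R\|_*$ is $O(h^\tau)$, and it is $O(h)$ if $z_R\in H^3(\Omega)$. The same bounds hold for $R_h$ by Céa's lemma. Hence
$$\|z-R_hz\|_*\lesssim\|z-\Pi z\|_*\lesssim h^\nu\|\Delta z\|_{W^{1,q}(\Omega)}.\tag{2.9}$$

**Remark 2.1.** For small $c$, replacing $y_d$ by $y_d+c(s_\ell+\beta\gamma^{-1}\Delta^2s_\ell)$ replaces $\bar y$ by $\bar y+cs_\ell$. Thus $\kappa_\ell\ne0$ can always be achieved by an arbitrarily small change of $y_d$ that preserves the contact set.

## 3. A Problem on an Infinite Sector

In this section the refinement is uniform. We fix $\ell$, place $p_\ell$ at the origin, and write $\omega,\nu,\varphi$ for $\omega_\ell,\nu_\ell,\varphi_\ell$.

Each triangle of $F_\ell$ spans a cone, which we tile by translates and point reflections of that triangle. This gives a mesh $\mathcal T_S$ of the sector $S=\{0<\theta<\omega\}$ such that $h\mathcal T_S$ agrees with $\mathcal T_h$ on $F_\ell$.

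Let $a$ be the form (2.1) on $\mathcal T_S$. Let $\mathcal V$ be the completion in $\|\cdot\|_*$ of the compactly supported Lagrange functions that vanish on $\partial S$. By scaling, $a$ is coercive on $\mathcal V$. Since $\nu<1$, we have $B^2:=\sum_T|\varphi|^2_{W^{3,1}(T)}<\infty$. We can therefore define the *energy defect*
$$E_\ell(\sigma)=\min_{\Phi\in\Pi\varphi+\mathcal V}a(\varphi-\Phi,\varphi-\Phi).\tag{3.1}$$
On the mesh $h\mathcal T_S$ the corresponding minimum is $h^{2\nu}E_\ell(\sigma)$. The defect need not be positive, because $\varphi-\Phi$ is not a finite element function.

**Theorem 3.1.** *The function $E_\ell$ is positive for large $\sigma$ and has at most one admissible zero. For every $\theta_0>0$ there exist $\omega_0<\pi$ and $c,C>0$ with the following property. If all angles of $\mathcal T_0$ are at least $\theta_0$ and $\omega_\ell\ge\omega_0$, then $E_\ell$ has an admissible zero $\sigma_*$, and*
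$$\frac{c}{\pi-\omega_\ell}\le\sigma_*\le\frac{C}{\pi-\omega_\ell}.$$

*Proof.* A dilation multiplies $E_\ell$ by a positive number, so we may assume that the longest edge of $\mathcal T_S$ has length $1$. The constants in this proof depend only on the minimum angle.

Let $\zeta=\varphi-\Phi$ and $X^2=\sum_T|\zeta|_{H^2(T)}^2$. Then $X\ge d>0$, where $d$ is the $L_2$ distance from $D^2\varphi$ to the piecewise constants. The trace theorem gives
$$a(\zeta,\zeta)\ge X^2-C(X+B)J(\zeta,\zeta)^{1/2}+\sigma J(\zeta,\zeta).$$
Consequently
$$E_\ell(\sigma)\ge d^2/2\qquad\text{if }\sigma\ge C(1+B/d)^2.\tag{3.2}$$
As an infimum of affine functions of $\sigma$, $E_\ell$ is concave. By (3.2) it has at most one zero.

Now let $\nu\le\frac12$. Then $|D^k\varphi|\approx\nu r^{1+\nu-k}$ for $k=2,3$, so $B\lesssim1$. On a triangle $T$ at the origin, $\|D^2\varphi\|^2_{L_2(T)}\gtrsim\nu$ and $\|D^2\varphi\|_{L_1(T)}\lesssim\nu$. Hence $d^2\gtrsim\nu$ for small $\nu$, and (3.2) applies for $\sigma\ge C/\nu$.

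We claim that $\zeta=\varphi-\Pi\varphi$ satisfies
$$a(\zeta,\zeta)=-\pi\nu+O((1+\sigma)\nu^2).\tag{3.3}$$
For small $c$ and $\nu$ this gives $E_\ell(c/\nu)<0$, with $c/\nu$ above the coercivity threshold. The theorem then follows from the continuity of $E_\ell$ and $\nu\approx\pi-\omega$.

To prove (3.3), note that $\varphi=x_2+O(\nu)$ on bounded sets. On the triangles at the origin and their neighbors, $\Pi\varphi-x_2$ therefore has coefficients of size $O(\nu)$. So do the jumps $j_e=[\![\partial_n\Pi\varphi]\!]$ on the edges of the triangles at the origin. On every other triangle, $|\varphi|_{W^{3,1}(T)}\lesssim\nu\operatorname{dist}(0,T)^{\nu-2}$. It follows that
$$a(\zeta,\zeta)=\sum_{T\ni0}\int_T|D^2\varphi|^2-2\sum_{e\ni0}\int_e(\partial_n^2\varphi)\,j_e+O((1+\sigma)\nu^2).$$

Since $|D^2\varphi|^2=2(1+\nu)^2\nu^2r^{2\nu-2}$, the first term is $\pi\nu+O(\nu^2)$. On the edge $\theta=\theta_e$ we have
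$$\partial_n^2\varphi=-(1+\nu)\nu r^{\nu-1}\sin((1+\nu)\theta_e),$$
so the second term is $2\sum_{e\ni0}j_e(0)\sin\theta_e+O(\nu^2)$.

Across this edge $\partial\Pi\varphi/\partial x_1$ jumps by $-j_e\sin\theta_e$. At the origin this derivative is $0$ on the triangle adjacent to $\theta=0$. On the triangle adjacent to $\theta=\omega$, the gradient at the origin is normal to the boundary, and hence equals $(1+O(\nu))(\sin\omega,-\cos\omega)$. Therefore
$$-\sum_{e\ni0}j_e(0)\sin\theta_e=(1+O(\nu))\sin\omega=\pi\nu+O(\nu^2),$$
which proves (3.3). $\square$

**Remark 3.1.** The term $-\pi\nu$ is, to leading order, minus the exterior angle at the corner. It is a discrete counterpart of the boundary curvature term behind Babuška's paradox (cf. [2]).

**Lemma 3.1.** *The minimizer $\Phi$ in (3.1) is not $C^1$.*

*Proof.* Suppose it is. In one of the cones, let $\partial_1,\partial_2,\partial_3$ be the derivatives along the three edge directions, the third being parallel to a side of the cone. The piecewise constant function $\partial_1\partial_2\Phi$ is continuous across edges in the first two directions. It is therefore constant on each infinite strip in the third direction.

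These constants vanish, because $D^2(\varphi-\Phi)\in L_2$ and $D^2\varphi\to0$ at infinity. Thus $\partial_1\partial_2\varphi$ is square integrable on the cone. This is impossible, since it is nonzero and homogeneous of degree $\nu-1$. $\square$

## 4. Preliminary Estimates

We begin with a local energy estimate. The treatment of the cutoff follows [12]; see [10] for interior estimates for $C^0$ interior penalty methods.

**Lemma 4.1.** *Let $0\le\chi\in C_0^\infty(\mathbb R^2)$, and let $G$ be the part of $\Omega$ in a neighborhood of $\operatorname{supp}\chi$. For $v\in V_h$,*
$$\|\Pi(\chi v)\|_{*,T}\lesssim\|v\|_{*,T}+\|v\|_{H^1(T^*)}.\tag{4.1}$$
*If $|a_h(v,\Pi(\chi w))|\le M\|w\|_*$ for all $w\in V_h$, then $\|\Pi(\chi v)\|_*\lesssim M+\|v\|_{H^1(G)}$.*

*Proof.* Let $h_T=\operatorname{diam}T$. Suppose that $h_T^{-1}|g|+|\nabla g|+|D^2g|+h_T|D^3g|\le m$ on $T^*$. Then (2.5), the product rule and inverse estimates give $\|\Pi(gv)\|_{*,T}\lesssim m\|v\|_{H^1(T^*)}$.

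Let $\chi_T$ be the value of $\chi$ at the center of $T$, and put
$$w=\Pi(\chi v),\qquad w'=w-\chi_Tv,\qquad w''=\Pi(\chi w)-\chi_T^2v.$$
Taking $g=\chi-\chi_T$ and $g=\chi^2-\chi_T^2$, and using $|\nabla\chi|^2\lesssim\chi$, we find
$$\|w'\|_{*,T}\lesssim\|v\|_{H^1(T^*)},\qquad\|w''\|_{*,T}\lesssim(\chi_T+h_T)\|v\|_{H^1(T^*)}.$$
This proves (4.1). Since $h_T\|v\|_{*,T}\lesssim\|v\|_{H^1(T^*)}$, it also gives
$$\begin{aligned}a_T(w,w)-a_T(v,\Pi(\chi w))&=2\chi_Ta_T(v,w')+a_T(w',w')-a_T(v,w'')\\&\lesssim(\|w\|_{*,T}+\|v\|_{H^1(T^*)})\|v\|_{H^1(T^*)}.\end{aligned}$$
Sum over the triangles for which $T^*$ meets $\operatorname{supp}\chi$, and use coercivity. $\square$

Let $z\in Z$ with $z_R\in H^3(\Omega)$. Suppose that $\operatorname{supp}\chi$ and $G$ have positive distance from the obtuse corners. Applying the lemma to $v=\Pi z-R_hz$, with $M\lesssim h$, we obtain
$$\|\Pi(\chi(z-R_hz))\|_*+\|z-R_hz\|_{*,G}\lesssim h+\|z-R_hz\|_{H^1(\Omega)}.\tag{4.2}$$

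The next lemma reduces the variational inequality to a linear problem. The multiplier is estimated as in [6]. From now on,
$$\rho=\bar y-R_h\bar y,\qquad d_h=R_h\bar y-\bar y_h.$$

**Lemma 4.2.** *We have $\|\bar y-\bar y_h\|_*\lesssim h^\nu$, and $\bar y_h\to\bar y$ in $H^1(\Omega)$ and $L_\infty(\Omega)$. For small $h$,*
$$\beta a_h(\bar y_h,v)=\gamma(y_d-\bar y_h,v)\quad\text{if }v\in V_h\text{ vanishes outside }D_4,\tag{4.3}$$
$$\|d_h\|_*\lesssim h+\|\rho\|_{H^1(\Omega)}.\tag{4.4}$$

*Proof.* Define
$$\langle\mu,v\rangle=\beta(\nabla\bar u,\nabla v)+\gamma(\bar y-y_d,v),\qquad\langle\mu_h,v\rangle=\beta a_h(\bar y_h,v)+\gamma(\bar y_h-y_d,v).$$
Then $\mu\in H^{-1}(\Omega)$. By (1.1), $\mu=\mu_1-\mu_2$, where $\mu_i$ is a finite nonnegative measure on the compact set $\{\bar y=\psi_i\}$. By (2.2), $\langle\mu_h,v\rangle$ depends only on the values of $v$ at the active vertices. From (2.8),
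$$\beta a_h(d_h,v)+\gamma(d_h+\rho,v)=\langle\mu,v\rangle-\langle\mu_h,v\rangle\qquad\forall v\in V_h.$$

Let $\chi=1$ near the contact set and at the active vertices, and take $v=d_h+\Pi(\chi\rho)$. At those places $v=\Pi\bar y-\bar y_h$. Since $\Pi\bar y\in K_h$, we get $\langle\mu_h,v\rangle\ge0$.

Let $I_h$ be the $\mathbb P_1$ interpolation operator. On $\operatorname{supp}\mu_1$ we have $I_hv\le I_h(\bar y-\psi_1)\lesssim h^2$, because $\bar y-\psi_1$ is $C^2$ and vanishes there. Similarly $-I_hv\lesssim h^2$ on $\operatorname{supp}\mu_2$. Hence
$$\langle\mu,v\rangle=\langle\mu,v-I_hv\rangle+\langle\mu,I_hv\rangle\lesssim h\|v\|_*+h^2.$$
Coercivity and Young's inequality now yield
$$\|d_h\|_*\lesssim h+\|\Pi(\chi\rho)\|_*+\|\rho\|_{L_2(\Omega)}.$$

The choice $\chi=1$, with (2.6) and (2.9), proves the first assertions. By uniform convergence, the active vertices lie in any given neighborhood of the contact set for small $h$. This proves (4.3) and allows a fixed $\chi\in C_0^\infty(\Omega)$. Then (4.4) follows from (4.2). $\square$

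Put $\rho_\ell=s_\ell-R_hs_\ell$, $\ \varepsilon_{k\ell}=a_h(\rho_k,\rho_\ell)$ and
$$\eta_h=h+\max_\ell|E_\ell(\sigma)|h^{2\nu_\ell}.$$

**Lemma 4.3.** *Under uniform refinement,*
$$\|\rho\|_{W^{1,q'}(\Omega)}\lesssim\eta_h,\qquad|\varepsilon_{k\ell}-\delta_{k\ell}E_\ell(\sigma)h^{2\nu_\ell}|\lesssim\eta_h^2.$$

*Proof.* Let $t=h+\max|\varepsilon_{k\ell}|$, which tends to $0$ by (2.9). It suffices to prove both estimates with $t$ in place of $\eta_h$, since the second then implies $t\lesssim\eta_h$.

Let $z$ be $\bar y$ or one of the $s_\ell$. Given $w\in W_0^{1,q}(\Omega)$ of norm $1$, let $\xi\in Z$ solve $-\Delta\xi=w$. By (2.7), (2.8) and the bounds in Sect. 2.4,
$$(\nabla(z-R_hz),\nabla w)=a_h(z-R_hz,\xi-R_h\xi)=\sum_{k,\ell}\kappa_k(z)\kappa_\ell(\xi)\varepsilon_{k\ell}+O(h^{\nu+\tau}).$$
As $\nu+\tau>1$, we obtain $\|z-R_hz\|_{W^{1,q'}(\Omega)}\lesssim t$.

Next we truncate $\rho_\ell$. Let $G=D_3\setminus D_{1/2}$ and
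$$\tilde\rho_\ell=s_\ell-\Pi(\chi_2R_hs_\ell)=(s_\ell-\Pi s_\ell)+\Pi(\chi_2(\Pi s_\ell-R_hs_\ell)).$$
By (4.1) and (4.2), $\|\tilde\rho_\ell\|_{*,G}\lesssim t$. Moreover $\tilde\rho_\ell=\rho_\ell$ near $\operatorname{supp}\chi_1$, so $a_h(\tilde\rho_\ell,\Pi(\chi_1v))=0$. Therefore
$$|a_h(\tilde\rho_\ell,v)|=|a_h(\tilde\rho_\ell,v-\Pi(\chi_1v))|\lesssim t\|v\|_*.\tag{4.5}$$
This holds for $v\in V_h$. By the Poincaré–Friedrichs inequality on $F_\ell$, it also holds for $v$ in the space $\mathcal V$ of the mesh $h\mathcal T_S$.

Taking $v=\tilde\rho_\ell-\rho_\ell\in V_h$ gives $\|\tilde\rho_\ell-\rho_\ell\|_*\lesssim t$. By Galerkin orthogonality,
$$\varepsilon_{k\ell}=a_h(\tilde\rho_k,\tilde\rho_\ell)+O(t^2).$$
For $k\ne\ell$ the first term on the right vanishes.

For $k=\ell$, consider on $h\mathcal T_S$ the function
$$\zeta=\tilde\rho_\ell+(1-\Pi)(\varphi_\ell-s_\ell)\in\varphi_\ell-\Pi\varphi_\ell+\mathcal V.$$
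The second summand vanishes on the triangles inside $D_1$. Its norm is $O(h)$, because $D^3(\varphi_\ell-s_\ell)\in L_2(S)$. Hence $a(\zeta,\zeta)=a_h(\tilde\rho_\ell,\tilde\rho_\ell)+O(t^2)$, and $|a(\zeta,v)|\lesssim t\|v\|_*$ on $\mathcal V$ by (4.5). By coercivity, $a(\zeta,\zeta)$ differs from the minimum $h^{2\nu_\ell}E_\ell(\sigma)$ by $O(t^2)$. $\square$

## 5. Orders of Convergence

### 5.1. The state

**Theorem 5.1.** *Under uniform refinement,*
$$\|\bar y-\bar y_h\|_{H^1(\Omega)}+\|\bar y-\bar y_h\|_{L_\infty(\Omega)}+\|\bar u-\tilde u_h\|_{L_2(\Omega)}\lesssim h+\max_\ell|E_\ell(\sigma)|h^{2\nu_\ell}.\tag{5.1}$$
*If moreover $\kappa_\ell E_\ell(\sigma)\ne0$ at a corner with $\nu_\ell=\nu$, then*
$$\|\bar y-\bar y_h\|_{L_1(\Omega)}\gtrsim h^{2\nu}.\tag{5.2}$$

*Proof.* Since $\bar y-\bar y_h=\rho+d_h$ and $q'>2$, the bounds for the state follow from (2.6), (4.4) and Lemma 4.3.

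Given $g\in L_2(\Omega)$, let $z\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta z=g$, and let $z_h\in V_h$ be its $H_0^1$ projection. Interpolation and inverse estimates give
$$h^{-1}|z-z_h|_{H^1(\Omega)}+\|z_h\|_*\lesssim\|g\|_{L_2(\Omega)}.$$
By (2.4) and (2.8),
$$(\bar u-\tilde u_h,g)=(\nabla\bar u,\nabla(z-z_h))+a_h(d_h,z_h)\lesssim\eta_h\|g\|_{L_2(\Omega)}.$$
This completes (5.1).

For the lower bound, (2.8) and Galerkin orthogonality give
$$(\bar y-\bar y_h,\Delta^2s_\ell)=a_h(\rho,\rho_\ell)+a_h(d_h,s_\ell-\Pi s_\ell)+a_h(\bar y-\bar y_h,\Pi s_\ell).$$
Both multipliers vanish in $D_4$, so the last term equals $-\gamma\beta^{-1}(\bar y-\bar y_h,\Pi s_\ell)$. The middle term is $O(\eta_hh^\nu)$. The first is $\sum_k\kappa_k\varepsilon_{k\ell}+O(h^{1+\nu})$. Since $\eta_h=o(h^\nu)$, Lemma 4.3 yields
$$(\bar y-\bar y_h,\ \Delta^2s_\ell+\gamma\beta^{-1}\Pi s_\ell)=\kappa_\ell E_\ell(\sigma)h^{2\nu}+o(h^{2\nu}).$$
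The second factor on the left is uniformly bounded, and (5.2) follows. $\square$

Theorems 3.1 and 5.1 have the following consequence.

**Corollary 5.1.** *Suppose that $\Omega$ has exactly one obtuse corner, that all angles of $\mathcal T_0$ are at least $\theta_0$, and that $\omega_1>\max(\omega_0,2\pi/3)$. Under uniform refinement there is an admissible $\sigma_*$ with these properties.*

1. *For $\sigma=\sigma_*$, the three errors in (5.1) are $O(h)$ for all data.*
2. *For every other admissible $\sigma$ and all data with $\kappa_1\ne0$, the state errors in $L_1$, $H^1$ and $L_\infty$ are $\approx h^{2\nu}$.*

For example, take the quadrilateral with vertices $(0,0)$, $(1,b)$, $(0,2)$, $(-1,b)$, cut along its axis. The corollary applies for all small $b>0$, and $2\nu\to0$ as $b\to0$.

For general angles the defects can be cancelled by a small change of the penalty term.

**Theorem 5.2.** *Let the refinement be uniform, and let $\sigma$ be so large that $E_\ell(\sigma)>0$ for all $\ell$. There exist vectors $x_\ell$ and numbers $c_\ell>0$, independent of $h$ and the data, such that*
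$$a_h^\star(v,w)=a_h(v,w)-\sum_\ell c_\ell(\Lambda_\ell v)(\Lambda_\ell w),\qquad\Lambda_\ell v=[\![\partial_nv]\!](p_\ell+hx_\ell),$$
*is uniformly coercive on $V_h$ for small $h$. If $a_h^\star$ replaces $a_h$ in (2.2) and (2.4), the three errors in (5.1) are $O(h)$.*

*Proof.* By Lemma 3.1 there is a point $x_\ell$ inside an edge of $\mathcal T_S$ where $b_\ell=[\![\partial_n\Phi]\!](x_\ell)\ne0$. Let $\Gamma_\ell$ be the squared norm of the functional $v\mapsto[\![\partial_nv]\!](x_\ell)$ on $(\mathcal V,a)$, and set
$$c_\ell=E_\ell/(b_\ell^2+E_\ell\Gamma_\ell).$$
Then $c_\ell\Gamma_\ell<1$, so the modified form is coercive on $\mathcal V$. Its defect is
$$\min_{v\in\mathcal V}\Big[E_\ell+a(v,v)-c_\ell\big(b_\ell+[\![\partial_nv]\!](x_\ell)\big)^2\Big]=E_\ell-\frac{c_\ell b_\ell^2}{1-c_\ell\Gamma_\ell}=0.$$

To prove coercivity on $V_h$, define $g_\ell\in V_h$ by $a_h(g_\ell,v)=\Lambda_\ell v$ for all $v\in V_h$. Every $z\in Z$ is $C^1$, so (2.8) gives
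$$(\nabla g_\ell,\nabla\Delta z)=\Lambda_\ell(z-R_hz).$$
Choosing $\Delta z=g_\ell$ and using (2.9), we get $\|g_\ell\|_{H^1(\Omega)}\lesssim h^\nu$. Lemma 4.1 then gives $\|g_\ell\|_{*,D_3\setminus D_{1/2}}\lesssim h^\nu$.

As in (4.5), the function $\tilde g_\ell=\Pi(\chi_2g_\ell)$ satisfies
$$|a_h(\tilde g_\ell,v)-\Lambda_\ell v|\lesssim h^\nu\|v\|_*$$
both on $V_h$ and on the scaled sector. It is therefore within $O(h^\nu)$ of the Riesz representatives of $\Lambda_\ell$ in both spaces. Since $\Gamma_\ell$ is scale invariant, $a_h(g_k,g_\ell)\to\delta_{k\ell}\Gamma_\ell$. Hence
$$\sup_{0\ne v\in V_h}\frac{\sum_\ell c_\ell(\Lambda_\ell v)^2}{a_h(v,v)}\longrightarrow\max_\ell c_\ell\Gamma_\ell<1.$$

The form $a_h^\star$ is thus symmetric and coercive. It satisfies (2.5) and (2.8), and near each corner it is a dilation of a fixed coercive form on the sector. These are the only properties of $a_h$ used in Sect. 4 and in the proof of (5.1). That estimate therefore holds with all defects equal to zero. $\square$

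### 5.2. The control

The critical parameter does not improve the control defined by (2.3).

**Theorem 5.3.** *Let $\sigma\ne15\sqrt3/8$ be admissible and $\kappa_\ell\ne0$. For every refinement in Sect. 2.1,*
$$\|\bar u-\bar u_h\|_{L_2(\Omega)}\gtrsim h_\ell^{\nu_\ell},\qquad\|\bar u_h\|_{L_\infty(\Omega)}\gtrsim h_\ell^{\nu_\ell-1}.\tag{5.3}$$
*If the refinement is uniform and $\nu_\ell=\nu$, then*
$$\|\bar u-\bar u_h\|_{L_2(\Omega)}\approx h^\nu,\qquad\|\bar u_h\|_{L_\infty(\Omega)}\approx h^{\nu-1}.$$

*Proof.* Place $p_\ell$ at the origin and put $(\mathcal Sv)(x)=\vartheta_\ell^{-1-\nu_\ell}v(\vartheta_\ell x)$. With $h=2^{-j}$, the function $Y_{n,j}=\mathcal S^{j-n}\bar y_h$ is a Lagrange function on the level $n$ mesh of $F_\ell$. By Lemma A.1, for large $n$,
$$\limsup_{j\to\infty}\|Y_{n,j}-\kappa_\ell\varphi_\ell\|_{H^1(D_4)}\le C2^{-n\nu}.\tag{5.4}$$

Choose a triangle $T_0\subset D_4$, of some level, that does not touch the origin. Its later refinements are uniform. Fix a disc $\mathcal B$ compactly contained in $T_0$. Let $r_{n,j}$ be the maximum of $|(\nabla Y_{n,j},\nabla v)|$ over the nodal basis functions $v$ of level $n$ supported in $\mathcal B$.

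Suppose that $\liminf_jr_{n,j}=0$ for all large $n$. By (5.4) and finite dimensionality, there is a subsequential limit $\Psi_n$ of $Y_{n,j}$ on $T_0$ such that $(\nabla\Psi_n,\nabla v)=0$ for all these $v$. By (A.1) it also satisfies $a_{2^{-n}}(\Psi_n,v)=0$. Moreover
$$\Psi_n\to\kappa_\ell\varphi_\ell=\kappa_\ell\operatorname{Im}z^{1+\nu_\ell}\quad\text{in }L_2(\mathcal B),$$
where $z=r_\ell e^{i\theta_\ell}$. This contradicts Lemma B.1.

Thus $\liminf_jr_{n,j}>0$ for some fixed $n$. Scaling back, we find nodal basis functions $v_h\in V_h$, with supports of diameter $\approx h_\ell$, such that
$$|(\bar u_h,v_h)|=|(\nabla\bar y_h,\nabla v_h)|\gtrsim h_\ell^{1+\nu_\ell}.$$
Since $|(\bar u,v_h)|\lesssim\|v_h\|_{L_1}\lesssim h_\ell^2$ and $\|v_h\|_{L_2}\lesssim h_\ell$, we obtain (5.3).

The proof of [7, Theorem 5.3] bounds $\|\bar u-\bar u_h\|_{L_2(\Omega)}$ by a multiple of $h+\|\bar y-\bar y_h\|_*$. This is $O(h^\nu)$ by Lemma 4.2. On uniform meshes, an inverse estimate for the difference between $\bar u_h$ and the Clément interpolant of $\bar u$ gives the upper bound in $L_\infty$. $\square$

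**Remark 5.1.** Under the assumptions of the theorem, the grading $\vartheta_\ell=2^{-1/\alpha_\ell}$ leaves a control error $\gtrsim h^{\nu_\ell/\alpha_\ell}$. The condition $\alpha_\ell<\nu_\ell$ of [7] is therefore necessary for first order, except possibly at the endpoint. For $\omega_\ell=3\pi/4$, the maximum of $|\bar u_h|$ grows at least like $h^{-2/3}$ on uniform meshes, and faster than $h^{-2}$ when $\alpha_\ell<1/3$.

## 6. Concluding Remarks

Consider the pentagon of [7, Example 5] with uniform refinement and a singular optimal state. Theorems 3.1 and 5.1 show that the $H^1$ and $L_\infty$ errors of the state both have exact order $2/3$, for all admissible $\sigma$ with at most one exception. Outside that exceptional case, the first order observed in $H^1$ cannot persist. We have not evaluated $\kappa_\ell$ or $E_\ell(5)$ for that particular example.

We have not computed the threshold $\omega_0$, and we do not know whether $E_\ell$ has an admissible zero for the pentagon. If the largest angle is less than $2\pi/3$, a gap remains between the bounds $h$ and $h^{2\nu}$ in Theorem 5.1. The value $\sigma=15\sqrt3/8$ is excluded from Theorem 5.3 only because the argument in Appendix B degenerates there for equilateral triangles.

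## APPENDIX

## A. The Discrete State Near a Corner

We prove (5.4) by an iteration over scales in the manner of [1]. Write $\vartheta,\varphi,\kappa$ for $\vartheta_\ell,\varphi_\ell,\kappa_\ell$. Let $|\cdot|$ be the $H^1(D_4)$ seminorm, which is a norm on functions that vanish on $\partial\Omega$.

**Lemma A.1.** *For large $n$, $\ \limsup_{j\to\infty}|\mathcal S^{j-n}\bar y_h-\kappa\varphi|\le C2^{-n\nu}$, where $h=2^{-j}$.*

*Proof.* Let $Y_i=\mathcal S^i\bar y_h$ and $H=2^{i-j}$, with $j-i$ large. Scaling (4.3) gives
$$|a_H(Y_i,v)|\lesssim\vartheta^{i(2-\nu_\ell)}\|v\|_{L_2}\le\vartheta^i\|v\|_{L_2}\tag{A.1}$$
for $v\in V_H$ vanishing outside $D_4$. Lemma 4.1, applied to $\Pi(\chi_3Y_i)$ with the cutoff $\chi_2$, gives $\|Y_i\|_{*,D_{7/4}}\lesssim|Y_i|+\vartheta^i$.

*Comparison with a biharmonic function.* Let $\chi=\chi_1$. For $Y\in H^1(D_4)$ vanishing on $\partial\Omega$, define $W(Y)\in H^2(\Omega)\cap H_0^1(\Omega)$ by requiring, for all $z$ in that space,
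$$(\Delta W(Y),\Delta z)=\big(\nabla Y,\ \Delta z\,\nabla\chi+\nabla(2\nabla\chi\cdot\nabla z+z\Delta\chi)\big)+(\operatorname{div}(Y\nabla\chi),\Delta z).$$
Then $\|W(Y)\|_{H^2}\lesssim|Y|$. If $\Delta z\in H_0^1(\Omega)$, then $\Delta(\chi z)\in H^1_0(\Omega)$ because $\chi$ is radial, and the product rule gives
$$(\nabla(\chi Y-W(Y)),\nabla\Delta z)=(\nabla Y,\nabla\Delta(\chi z)).$$
In particular $W(\varphi)=\chi\varphi$. For $Y=Y_i$, the right-hand side equals
$$-a_H(Y_i,\chi z-\Pi(\chi z))-a_H(Y_i,\Pi(\chi z))$$
by (2.8). Hence (2.9) and (A.1) imply
$$|\chi Y_i-W(Y_i)|_{H^1(\Omega)}\lesssim b_i:=2^{(i-j)\nu}|Y_i|+\vartheta^i.\tag{A.2}$$

*One step.* Decompose $Y_i=c_i\varphi+Y_i^\perp$ orthogonally, and put $\xi_i=|Y_i^\perp|$ and $W=W(Y_i^\perp)$. For $\hat\chi=\chi_{1/2}$ we have $(\Delta W,\Delta(\hat\chi z))=0$. Therefore
$$|(\hat\chi\Delta W,\Delta z)|\lesssim\xi_i\|z\|_{H^1}\qquad\forall z\in H^2(\Omega)\cap H_0^1(\Omega).$$
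Since $\Delta$ maps this space onto $L_2(\Omega)$, it follows that $\hat\chi\Delta W\in H_0^1(\Omega)$, with norm $\lesssim\xi_i$. The same then holds for $\Delta(\hat\chi W)$.

By (2.7) and the Sobolev embedding, $W=c'\varphi+W_R$ on $D_{1/2}$, where $|c'|+\|W_R\|_{C^{1,\tau}}\lesssim\xi_i$. As $W_R$ vanishes on both sides of the corner, $\nabla W_R(0)=0$. Thus $|\mathcal S^mW_R|\le C\vartheta^{m(\tau-\nu_\ell)}\xi_i$ for $m\ge3$. Fix $m$ so that this is at most $\xi_i/2$. Since $\mathcal S\varphi=\varphi$, (A.2) gives
$$\xi_{i+m}\le\tfrac12\xi_i+Cb_i,\qquad|c_{i+m}-c_i|\le C(\xi_i+b_i).$$

*Iteration.* Let $i$ run through $i_0,i_0+m,\dots,j-n$, where $i_0\equiv j-n\pmod m$. Summing the last two inequalities yields
$$\max_i|Y_i-\kappa\varphi|\lesssim|Y_{i_0}-\kappa\varphi|+\vartheta^{i_0}+2^{-n\nu}\max_i|Y_i|.$$
For large $n$, absorption replaces the last term by $2^{-n\nu}$.

Take $i_0\in[I,I+m)$ with $I$ fixed, and let $j\to\infty$. Then $|Y_{i_0}-\mathcal S^{i_0}\bar y|\to0$ by Lemma 4.2. Also $|\mathcal S^{i_0}\bar y-\kappa\varphi|\lesssim\vartheta^{i_0(\tau-\nu_\ell)}$ by (2.7). Letting $I\to\infty$ completes the proof. $\square$

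## B. Discrete Harmonic and Discrete Biharmonic Functions

Harmonic functions are biharmonic. The following lemma shows that this fails for the discrete equations behind (2.3) and (2.2).

**Lemma B.1.** *Let $\sigma\ne15\sqrt3/8$, and let $\mathcal B$ be a disc compactly contained in a triangle $T_0$. Let $\Psi_n$ be $\mathbb P_2$ Lagrange functions on the uniform refinements of $T_0$, with $h=2^{-n}$, such that*
$$(\nabla\Psi_n,\nabla v)=0,\qquad a_h(\Psi_n,v)=0\tag{B.1}$$
*for all Lagrange functions $v$ supported in $\mathcal B$. If $\Psi_n\to\operatorname{Re}F$ in $L_2(\mathcal B)$ with $F$ holomorphic, then $F^{(4)}$ is constant.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and place a vertex of $T_0$ at the origin. Let $A$ be the area of $T_0$ and $z_1,z_2,z_3$ its edge vectors, taken counterclockwise. They generate a lattice $\mathcal L$ and a triangulation of the plane that is point symmetric about every vertex and midpoint.

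About any node, a harmonic cubic is the sum of a harmonic quadratic and an odd function, while the nodal basis function is even. Hence interpolants of harmonic cubics satisfy (B.1).

Assume that $F^{(4)}$ is not constant.

*Step 1: reduction to a quartic.* Let $\eta$ be a radial mollifier with small support. For $x$ near $x_0\in\mathcal B$ and $y$ near $0$, put
$$\Psi^x(y)=2Ah^2\sum_{p\in h\mathcal L}\eta(x-p)\Psi_n(y+p),\qquad U(x)=\Psi^x(0).$$
Then $\Psi^x$ satisfies (B.1) near $0$, and $\Psi^{x+p}(y)=\Psi^x(y+p)$ for $p\in h\mathcal L$. Consequently
$$\Psi^x=\Pi U(x+\cdot)+\sum_{i=1}^3\sum_{e\parallel z_i}U_i(x+m_e)\,b_e,$$
where $b_e$ is the basis function at the midpoint $m_e$. The functions $U,U_1,U_2,U_3$ are bounded in every $C^k$ near $x_0$, and $U\to\operatorname{Re}F$ in every $C^k$.

Let $b_i=\sum_{e\parallel z_i}b_e$. Test the first equation of (B.1) with each of the four types of nodal basis functions $v$, and expand about the node. Odd terms cancel, which leaves
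$$-\Delta U\int v+\sum_iU_i\,(\nabla b_i,\nabla v)=O\Big(h^4+h^2\sum_i\|U_i\|_{C^{k+2}}\Big)\quad\text{in }C^k.$$
The left side is a fixed $4\times4$ matrix applied to $(h^2\Delta U,U_1,U_2,U_3)$. This matrix is invertible. Indeed, for a null vector the sum of the four equations shows that the first component is zero. The other components then define a periodic discrete harmonic function that vanishes at the vertices, and such a function is zero.

Applying the estimate twice, on shrinking neighborhoods, gives $h^2\Delta U=O(h^4)$ and $U_i=O(h^4)$ in $C^1$. The cubic Taylor polynomial of $U$ at $x_0$ is therefore
$$P(y)+\tfrac14\Delta U(x_0)|y|^2+O(h^2|y|^3),$$
with a harmonic cubic $P$. Along a subsequence, $h^{-4}(\Psi^{x_0}-\Pi P)(hz)$ converges to a solution of (B.1) on the whole plane, with $h=1$, of the form
$$\Pi\big(\operatorname{Re}(F^{(4)}(x_0)z^4)/24+d|z|^2\big)+\sum_id_ib_i.$$
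The values of $F^{(4)}$ span $\mathbb C$ over $\mathbb R$. Taking complex linear combinations, we obtain a solution
$$\Psi=\Pi(z^4/24+d|z|^2)+\sum_id_ib_i,\qquad d,d_i\in\mathbb C.$$

*Step 2: the first equation.* Let $\partial_i$ be the derivative along the vector $z_i$, and let $k_i$ be the cotangent of the angle opposite to $z_i$. Formulas below hold under cyclic permutation of the indices. We use
$$|z_1|^2=2A(k_2+k_3),\qquad k_1k_2+k_2k_3+k_3k_1=1,\qquad\sum_ik_i\partial_i^2=2A\Delta.$$
The last identity implies $\sum_ik_iz_i^2=0$. Define
$$g_1=\frac{|z_1|^2z_2^2z_3^2}{32A^2}=-\frac{z_1z_2z_3(|z_2|^2z_3+|z_3|^2z_2)}{32A^2},\qquad g=g_1+g_2+g_3.\tag{B.2}$$

On an edge $e\parallel z_i$, the number $\partial_i^2\Psi$ equals $z_i^2m_e^2/2$ plus a constant that depends only on $i$. If $e\parallel z_1$, let $T_+$ be the triangle on its left. The edges of $T_\pm$ parallel to $z_2$ and $z_3$ have midpoints $m_e\mp z_3/2$ and $m_e\pm z_2/2$. It follows that, for a constant $c_0$,
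$$\{\Delta\Psi\}=C_i:=c_0+g_i\qquad\text{on every }e\parallel z_i.$$

Since $2\partial_1\partial_2=\partial_3^2-\partial_1^2-\partial_2^2$, the jump of $\partial_1\partial_2\Psi$ across $e\parallel z_1$ is $-z_1z_2z_3m_e/2$. Hence $\jmath=[\![\partial_n\Psi]\!]$ satisfies
$$\partial_i\jmath=-|z_i|\,z_1z_2z_3\,m_e/(4A)\qquad\text{on }e\parallel z_i.\tag{B.3}$$

The first equation of (B.1) reads $\sum_T\int_Tv\Delta\Psi+\sum_e\int_ev\jmath=0$. For $v=b_e$ it gives
$$\int_e\jmath=-AC_i\qquad(e\parallel z_i).\tag{B.4}$$
For the basis function at the origin it gives $\sum_{e\ni0}|e|\,\jmath|_e(0)=0$. By (B.2)–(B.4), this says $-2A\sum_iC_i+4Ag=0$. Therefore
$$C_i=g_i+g/3.\tag{B.5}$$

*Step 3: the second equation.* Take $v=b_e/4$ with $e\parallel z_1$, and put $\varrho=1/(k_2+k_3)$. On $e$,
$$[\![\partial_nv]\!]=-|z_1|/(2A),\qquad\{\partial_n^2v\}=k_2k_3\varrho/A.$$
On each of the four outer edges of $\operatorname{supp}v$ we have $\{\partial_n^2v\}=-k_1/(2A)$. If such an edge is parallel to $z_i$, then $[\![\partial_nv]\!]$ decreases linearly along it, from $|z_i|/(2A)$ at the endpoint on $e$ to $0$.

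Integrate by parts as in [7, (4.1)], and use the continuity of second tangential derivatives. The volume term of $a_h(\Psi,v)$ and the term containing $\{\partial_n^2\Psi\}$ add up to
$$\sum_T\sum_{e'\subset\partial T}(\Delta\Psi|_T-\{\Delta\Psi\}_{e'})\int_{e'}\frac{\partial v|_T}{\partial n_T}=-(k_1+k_3)(C_1-C_2)-(k_1+k_2)(C_1-C_3),$$
where $n_T$ is the outer normal. By (B.4), the term containing $\{\partial_n^2v\}$ is
$$-k_2k_3\varrho\,C_1+k_1(C_2+C_3).$$
By (B.2)–(B.5),
$$J(\Psi,v)=\tfrac12(C_1-C_2-C_3)+\tfrac13g_1=\tfrac23(g_1-g_2-g_3).$$
Using (B.5) and $k_2k_3\varrho=\varrho-k_1$, the equation $a_h(\Psi,v)=0$ becomes $M_1g_1+M_2g_2+M_3g_3=0$, where
$$M_1=\tfrac23\sigma-k_2-k_3-\tfrac43\varrho,$$
$$M_2=-\tfrac23\sigma+3k_1+k_3-\tfrac13\varrho,\qquad M_3=-\tfrac23\sigma+3k_1+k_2-\tfrac13\varrho.$$

The $g_i$ are a common nonzero multiple of the three distinct unit numbers $\bar z_i^2/|z_i|^2$. Up to a factor, their only real linear relation is therefore $\sum_ik_i|z_i|^2g_i=0$. Hence, for some real $t$,
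$$(M_1,M_2,M_3)=t\,\big(k_1(k_2+k_3),\ k_2(k_3+k_1),\ k_3(k_1+k_2)\big).$$

Relabel cyclically so that $z_1$ has the middle length. Then $0<\varrho\le1$, since $\varrho$ is the height over $z_1$ divided by $|z_1|$.

If $T_0$ is not equilateral, then $k_2\ne k_3$, and the equation for $M_2-M_3$ gives $tk_1=-1$. The equation for $M_1+M_2$ then gives
$$3k_1+1/k_1=\tfrac53\varrho.$$
This is impossible, because the left side has modulus at least $2\sqrt3$.

If $T_0$ is equilateral, then $k_i=1/\sqrt3$ and $\varrho=\sqrt3/2$. The equation $M_1=M_2$ gives $\sigma=15\sqrt3/8$, which was excluded. $\square$
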